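\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\title{Logarithmic Hardness of Cache-Aided Multiview Video Streaming
with Saturating Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bourtsoulatze and G\"und\"uz formulated the joint caching and scheduling of
multiview video as a submodular maximization problem, using an exponential
formula for the view synthesis distortion. We show that no constant
approximation ratio survives when this formula is capped at the distortion of
a lost segment. With $V$ cameras and caches that hold one view, the ratio
$(8+o(1))/\log_2V$ is NP-hard to achieve, and so is $(2+o(1))/\log_2V$ given
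the Unique Games Conjecture. With caches that hold $C$ views and
viewpoint-dependent parameters, a ratio of order $1/\sqrt{\log(V/C)}$ is
NP-hard to achieve. These bounds hold already for a single video segment, and
for that case we give randomized algorithms that match or nearly match them.
For every distortion model in which closer references are never worse, we
obtain the ratio $\Omega(1/\log V)$. It rises to
$\Omega(1/(\sqrt{\log V}\log\log V))$ if every active base station can store
and send two views. For the model of the first lower bound we obtain
$(2-o(1))/\log_2V$.
\end{abstract}

\section{Introduction}

Interactive multiview video lets a viewer move through a scene that has been
filmed by an array of cameras. A viewpoint that was not transmitted is
synthesized from two received views, one on each side. In a small cell network
these references may come from different caches, so the worth of one cache
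depends on the contents of the others. Bourtsoulatze and G\"und\"uz \cite{BG}
captured this in their joint caching and scheduling (JCS) problem. They proved
it NP-hard, showed that the distortion reduction is submodular under the
exponential model of \cite{Ren}, and stated a greedy guarantee of
$\frac12(1-e^{-1})$. They also presented the framework as open to other
distortion models.

We ask how far a constant guarantee can follow the framework in this
direction. The exponential formula grows without bound as the references move
apart, although the framework assigns a finite distortion $D_{\max}$ to a
segment that cannot be reconstructed at all. A natural first change is
therefore to cap the formula at $D_{\max}$. A reference can then be worthless
without a suitable partner, and submodularity is lost. This alone does not
imply much hardness. All users have the same preferences, the views lie on a
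line, and a cache with room for two views can supply the partner itself.

For ordinary files, cache placement admits the ratio $1-e^{-1}$
\cite{Femto}, and essentially the same holds with bandwidth limits
\cite{FGMS}. The parameterized complexity of exact placement is studied in
\cite{GMT}. Closer to our setting, Toni, Cheung and Frossard \cite{TCF}
consider general synthesis models for one user. They prove exact view selection
NP-hard and solve it by dynamic programming under an additional assumption.
Raghavendra's theorem \cite{Rag} ties unique games hardness of bounded-arity
constraint problems to a semidefinite integrality gap, but does not evaluate
the gap. We know of no earlier result that excludes a constant ratio for JCS,
or that gives a polylogarithmic ratio for general distortion models. Our use of
many competing degree scales has a precedent in the unique coverage problem
\cite{DFHS}.

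In this paper we find two regimes. With one view per cache, the best ratio is
at most of order $1/\log V$, even for constant model parameters
(Theorem~\ref{th:one}). With $C$ views per cache, viewpoint-dependent
parameters limit it to order $1/\sqrt{\log(V/C)}$ (Theorem~\ref{th:many}). For
a single segment and all monotone distortion models, we match the first order,
and we match the second up to a factor $O(\log\log V)$ for fixed $C\ge2$,
provided that every active base station can also send two views
(Theorem~\ref{th:alg}). For the model of Theorem~\ref{th:one} and a single
segment, the threshold is $(2+o(1))/\log_2V$, given the Unique Games Conjecture
and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The lower bounds are asymptotic in
$V$ and use arbitrary coverage sets, as the formulation of \cite{BG} allows.
They do not apply to the uncapped formula.

\section{System Model}

We use the model of \cite{BG} with one segment, which is also the setting of
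the NP-hardness proof there. The anchor views are $1,\dots,V$. Every user
receives views $1$ and $V$ for free, and we call the other anchors
\emph{inner}. A finite set of viewpoints $v\in(1,V)$, anchor or virtual, has
popularities $p^v$ that are common to all users.

Synthesizing $v$ from anchors $l<v\le r$ causes distortion
$d_v(l,r)\in[0,D_{\max}]$, where $d_v(l,v)=0$. The model is given as a table.
It is \emph{monotone} if $d_v(l,r)\le d_v(l',r')$ whenever
$l'\le l<v\le r\le r'$. Our lower bounds use the \emph{capped model}
\begin{equation}\label{eq:cap}
d_v(l,r)=\min\Big\{D_{\max},\ \gamma e^{\alpha_v(r-l)}
\big(e^{\beta_v\min\{v-l,\,r-v\}}-1\big)\Big\},
\qquad \gamma,\alpha_v,\beta_v>0,
\end{equation}
which is monotone. The second entry of the minimum is the formula of \cite{BG}.

A user who receives the set $Y$ of inner views has gain
\begin{equation}\label{eq:gain}
G(Y)=\sum_v p^v\big(d_v(1,V)-d_v(l_v,r_v)\big),
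\end{equation}
where $l_v<v\le r_v$ are consecutive elements of $Y\cup\{1,V\}$. We rescale
popularities freely, since this does not affect ratios.

\begin{definition}
The \emph{adjacent model} is \eqref{eq:cap} with constants $\alpha_v=\alpha$
and $\beta_v=\beta$, with $D_{\max}=\gamma e^{2\alpha}(e^{\beta/2}-1)$, and
with uniform popularity on the midpoints between consecutive inner views.
\end{definition}

In this model a midpoint has distortion $e^{-\alpha}D_{\max}$ if both of its
neighbours are received, and $D_{\max}$ otherwise. After rescaling, $G(Y)$ is
the number of $i$ with $\{i,i+1\}\subseteq Y$.

Base station (BS) $n$ covers a given set of users. It stores at most $C_n$
inner views and makes at most $R_n$ deliveries, each of one stored view to one
covered user. The macro BS has index $0$ and stores everything. The others are
small cell BSs (SBSs).

\section{Hardness of Joint Caching and Scheduling}

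\subsection{Problem formulation}

JCS asks for a feasible policy that maximizes $\sum_uG(Y_u)$, where $Y_u$ is
the set delivered to user $u$. We denote the optimum by $\OPT$. The expected
distortion reduction of \cite{BG} has $D_{\max}$ in place of $d_v(1,V)$ in
\eqref{eq:gain}. That adds a nonnegative constant, which is zero in our hard
instances. All our results therefore hold for both objectives.

\subsection{Reduction from unique games}\label{sec:red}

\begin{definition}
A \emph{unique game} is a bipartite multigraph with a permutation $\pi_{ab}$ of
$[Q]=\{1,\dots,Q\}$ on each edge $ab$. A labeling $L$ satisfies $ab$ if
$\pi_{ab}(L(b))=L(a)$. The value of the game is the largest fraction of edges
that one labeling satisfies. A number $c\in(0,1]$ is \emph{admissible} if for
every small $\eta>0$ there is a $Q$ for which it is NP-hard to distinguish
value at least $c-\eta$ from value at most $\eta$.
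\end{definition}

The line of work completed by Khot, Minzer and Safra \cite{KMS} shows that
$c=\frac12$ is admissible. The Unique Games Conjecture \cite{Khot} says that
$c=1$ is admissible, and a proof has been announced in \cite{UGT}. We keep $c$
as a parameter.

We use the long code construction of \cite{KKMO}. Fix a finite alphabet
$\Omega$ and a list of user \emph{classes}. A class has a weight, a partition
of $\Omega$ into blocks of a common size $\ell\ge2$, and a degree $k$ that is a
multiple of $\ell$. A \emph{column} $(\xi_1,\dots,\xi_k)$ of the class is
obtained by drawing $k/\ell$ blocks independently and uniformly, and listing
their $k$ elements in uniformly random order. The $\xi_j$ are exchangeable, and
each is uniform on $\Omega$.

Given a game, create an SBS $(b,x)$ for every right vertex $b$ and every
$x\in\Omega^Q$. A random user of a class is generated as follows.
\begin{enumerate}
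\item Let $a$ be the left end of a random edge, and let $ab_1,\dots,ab_k$ be
independent random edges at $a$.
\item Draw $z^1,\dots,z^k\in\Omega^Q$ so that the tuples
$(z^1_q,\dots,z^k_q)$, $q\in[Q]$, are independent columns.
\item Let the user be covered by the SBSs $(b_j,z^j\circ\pi_{ab_j})$,
$j\in[k]$.
\end{enumerate}
Set $R_0=0$, and make the other rates so large that each user receives
everything its SBSs store. The \emph{value} of a placement is the weighted sum,
over the classes, of the expected gain of a random user.

The numbers $V$ and $Q$, the alphabet and the classes are constants of the
reduction, so the experiment has polynomially many outcomes. Replicating them
in proportion to weight times probability, with rounding, gives an ordinary JCS
instance of polynomial size. Up to scaling, its objective equals the value
within any prescribed constant additive error.

Suppose that $L$ satisfies a fraction $c-\eta$ of the edges, and a fraction
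$c_a$ of those at $a$. Call $x_{L(b)}$ the \emph{symbol} of $(b,x)$. If $ab_j$
is satisfied, the user's $j$th SBS has symbol $z^j_{L(a)}$. Given $a$, these
events are independent of each other and of the $z^j$. Hence any two specified
entries of column $L(a)$ both occur as symbols of the user's SBSs with
probability at least
\begin{equation}\label{eq:yes}
\E\,c_a^2\ge(c-\eta)^2 .
\end{equation}

In a game of small value, by contrast, the caches of a user behave as if they
were filled independently. Fix a placement and a left vertex $a$. Let $X$ be
the content of $(b,x)$ for a random edge $ab$ at $a$ and a uniform $x$. For
sets $A,B$ of views, let $\mu_A$ be the probability that $X$ meets $A$, and let
$\nu_{AB}$ be the probability that $X$ meets both.

\begin{lemma}\label{lem:no}
Fix $V$, $\Omega$ and $\delta,\epsilon>0$. There is an $\eta>0$, independent of
$Q$, with the following property. If the game has value at most $\eta$, then
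for every placement, all $a$ outside a set of probability $\epsilon$ satisfy
\begin{equation}\label{eq:no}
\Pr[\,Y\text{ meets both }A\text{ and }B\mid a\,]\le
k\nu_{AB}+(1-e^{-k\mu_A})(1-e^{-k\mu_B})
+O(\ell^2k^{7/8})(\mu_A+\mu_B+\delta)
\end{equation}
for all classes and all $A,B$. Here $Y$ is the set received by the user, and
the implied constant is absolute.
\end{lemma}

The proof is in Appendix~\ref{app:no}. Below we take $\epsilon$ so small that
the exceptional vertices contribute at most $1/V$ to the value.

\subsection{Caches that hold one view}

\begin{theorem}\label{th:one}
Let $c$ be admissible and let $\varepsilon>0$. For every sufficiently large
fixed $V$, it is NP-hard to approximate JCS in the adjacent model, with SBS
caches of size one, within the ratio
\[
\frac{2+\varepsilon}{c^2\log_2V}.
\]
This is $(8+4\varepsilon)/\log_2V$ unconditionally, and
$(2+\varepsilon)/\log_2V$ given the Unique Games Conjecture.
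\end{theorem}

\begin{proof}
Let $\ell=\lceil\ln V\rceil$ and $M=\lfloor(V-2)/\ell\rfloor$. Let $\Omega$
consist of the first $M\ell$ inner views, cut into $M$ blocks of consecutive
views. For each integer $j$ with $\ell^{17}\le j\le M/\ell$, create a class of
degree $k=\ell j$ and weight $1/(jk)$. Over this range,
$\sum_j1/j=(1-o(1))\ln V$.

If the game has value at least $c-\eta$, let each SBS store its symbol. A
column of class $j$ contains at least $j(1-j/M)\ge j(1-1/\ell)$ distinct blocks
in expectation, and each block contains $\ell-1$ adjacent pairs. By
\eqref{eq:yes}, the value is at least
\[
(c-\eta)^2(1-1/\ell)^2\sum_j\frac1j=(c-\eta)^2(1-o(1))\ln V .
\]

If the game has value at most $\eta$, fix a placement and a non-exceptional
$a$. Write $\mu_i=\mu_{\{i\}}$, so that $\sum_i\mu_i\le1$. Apply \eqref{eq:no}
with $A=\{i\}$, $B=\{i+1\}$ and $\delta=1/V$. A cache holds one view, so
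$\nu_{AB}=0$. Using $xy\le(x^2+y^2)/2$, the value given $a$ is at most
\[
\sum_i\sum_j\frac{(1-e^{-\ell j\mu_i})^2}{\ell j^2}
+O\Big(\ell^2\sum_{j\ge\ell^{17}}j^{-9/8}\Big).
\]
The error term is $O(\ell^{-1/8})$. Comparing the $j$th summand with an
integral over $[j,j+1]$ bounds the inner sum by
\begin{equation}\label{eq:int}
(1+\ell^{-17})^2\,\mu_i\int_0^\infty\frac{(1-e^{-t})^2}{t^2}\,dt
=(1+\ell^{-17})^2\,\mu_i\cdot2\ln2 .
\end{equation}
Here integration by parts turns the integral into
$2\int_0^\infty(e^{-t}-e^{-2t})\,dt/t=2\ln 2$. Every placement thus has value
at most $2\ln2+o(1)$. Dividing the two bounds and taking $\eta$ small proves
the theorem.
\end{proof}

\subsection{Larger caches}

In the adjacent model, a cache of size two escapes this bound by storing a view
together with its neighbour. To prevent this, we make the useful partner of a
view depend on the degree of the user.

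\begin{theorem}\label{th:many}
There is an absolute constant $K$ such that the following holds for all fixed
$C\ge1$ and $V$ with $V/C$ sufficiently large. For a suitable choice of the
popularities and of the parameters in \eqref{eq:cap}, it is NP-hard to
approximate JCS with SBS caches of size $C$ within the ratio
$K/\sqrt{\log_2(V/C)}$.
\end{theorem}

\begin{proof}
Let $J$ be the largest integer with $C\,2^{3J^2+1}\le V-2$. Let $\Omega$ be the
leaf set of a complete binary tree of depth $3J^2+1$. Lay $C$ copies of the
tree side by side, with their leaves on consecutive inner views. For $i\in[J]$,
the nodes of depth $3Ji$ form \emph{level} $i$. A set of views \emph{splits} a
node if it contains a leaf below each of the two children. A set of $t$ views
splits at most $t$ nodes.

Consider a level-$i$ node with $h$ leaves below each child. Give popularity
$2^{-Ji}$ to the viewpoint $v$ midway between these two ranges of leaves. No
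other viewpoints are requested. Choose $\gamma=D_{\max}=1$,
$\alpha_v=\ln(4V)$ and $\beta_v=2(4V)^{-h-1}$. If $r-l\ge h+1$, the uncapped
formula is at least $(4V)^{h+1}\beta_v/2=1$. If $r-l\le h$, it is at most
$(4V)^h\beta_vh\le\frac12$, because $e^x-1\le2x$ on $[0,1]$. So the node yields
no gain unless it is split, and it never yields more than $2^{-Ji}$. It yields
at least $\frac122^{-Ji}$ if the user has two \emph{twins}, that is, two leaves
in the same position below the two children.

For $i,j\in[J]$, create a class with degree $k=2^{3Ji-j}$ and weight
$2^{Ji}/k$. Its blocks are the pairs of twins of level $i$, so $\ell=2$.

If the game has value at least $\frac12-\eta$, let each SBS store its symbol in
all $C$ trees. The $k/2$ blocks of a column belong to independent uniform nodes
among $2^{3Ji}\ge2k$, and hence to at least $k/4$ distinct nodes in
expectation. By \eqref{eq:yes}, each class contributes at least
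$C(\frac12-\eta)^2/8$. The value is $\Omega(CJ^2)$.

If the game has value at most $\eta$, fix a placement and a non-exceptional
$a$, and consider class $(i,j)$. The levels $i'<i$ contribute at most
\[
\frac{2^{Ji}}k\sum_{i'<i}C\,2^{3Ji'}2^{-Ji'}\le2C\,2^{-J}.
\]
The user has at most $Ck$ views, so the levels $i'>i$ contribute at most
$(2^{Ji}/k)\,Ck\,2^{-J(i+1)}=C\,2^{-J}$. Over all $J^2$ classes, these terms
sum to $O(C)$.

For a level-$i$ node, let $A$ and $B$ be the leaf sets of its children. Put
$\delta=1/|\Omega|$ and $m=\mu_A+\mu_B+\delta$. By \eqref{eq:no}, the node
contributes at most
\[
\nu_{AB}+\min\{1/k,\,km^2\}+O(k^{-1/8})\,m
\]
to class $(i,j)$. As $j$ varies, $k$ runs through distinct powers of two, so
the sum over $j$ is $J\nu_{AB}+O(m)$. Since $|X|\le C$, the numbers $m$ sum to
at most $2C$ on each level. Since $X$ splits at most $C$ nodes, the numbers
$\nu_{AB}$ sum to at most $C$ over all levels together. The value is therefore
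$O(CJ)$. The gap is $O(1/J)$, and $J=\Theta(\sqrt{\log(V/C)})$.
\end{proof}

\section{Algorithms for Monotone Distortion Models}

\begin{theorem}\label{th:alg}
For JCS with one segment, a monotone distortion model, and arbitrary coverage
sets, caches and rates, there is a randomized polynomial-time algorithm whose
expected gain is at least the following fraction of $\OPT$:
\begin{enumerate}
\item[(a)] $\Omega(1/\log V)$ in general;
\item[(b)] $(2-o(1))/\log_2V$ in the adjacent model;
\item[(c)] $\Omega\big(1/(\sqrt{\log V}\log\log V)\big)$ if no BS has
$\min\{C_n,R_n\}=1$.
\end{enumerate}
\end{theorem}

The algorithm samples each of the policies described below and returns the best
outcome. We write $\ALG$ for its expected gain, and put
$\Lambda=\lceil\log_2V\rceil$. Replace $C_n$ by $\min\{C_n,R_n,V\}$ and delete
the BSs for which this is zero. Call BS $n$ \emph{weak} if now $C_n=1$, and
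\emph{strong} otherwise.

\subsection{Reference pairs}

A \emph{pair} $P=(l,r)$ consists of anchors $l<r$, and its \emph{span} is
$(l,r]$. Pairs are \emph{disjoint} if their spans are. We slice the gain of
each viewpoint into layers. For any two consecutive values $d<d'$ taken by
$d_v$, create a \emph{demand} $\chi$ at $v$ with weight
$\omega_\chi=p^v(d'-d)$. It is \emph{served} by the pairs with $l<v\le r$ and
$d_v(l,r)\le d$.

Let $H(\mathcal P)$ be the total weight of the demands served by a family
$\mathcal P$ of pairs, and let $w(P)=H(\{P\})$. The function $H$ is monotone
and submodular, and it is additive on disjoint pairs. The gain $G(Y)$ is the
sum of $w$ over the consecutive pairs of $Y\cup\{1,V\}$. By monotonicity of the
model, $G(Y)\ge H(\mathcal P)$ whenever $Y\cup\{1,V\}$ contains all endpoints
of $\mathcal P$.

Let $g(k)$ be the largest total weight of at most $k$ disjoint pairs. This
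function is nondecreasing, subadditive and computable by dynamic programming,
and $G(Y)\le g(|Y|+1)$.

\subsection{A greedy algorithm for strong base stations}

A \emph{move} of a strong BS $n$ stores a pair and sends it to at most
$a_n=\lfloor R_n/C_n\rfloor$ covered users. Let each strong BS in turn make
$\lfloor C_n/2\rfloor$ moves, each maximizing the increase of
$\sum_uH(\mathcal P_u)$, where $\mathcal P_u$ is the family sent to $u$. A best
move is found by trying each pair with the $a_n$ users who gain most from it.
The policy is feasible. If $\Gamma$ is the final value of
$\sum_uH(\mathcal P_u)$, then $\Gamma\le\ALG$.

We compare it with \emph{pair policies}. In such a policy, each strong BS has
$C_n$ positions that hold a whole pair each, and it makes at most $R_n$
deliveries of a position to a covered user. An integer vector $(k_u)$ with
$k_u\le V$ is a \emph{load vector} if some pair policy delivers $k_u$ distinct
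positions to each user $u$.

\begin{lemma}\label{lem:greedy}
Every pair policy has $\sum_uH(\mathcal P_u)\le10\Gamma$. For every load vector
and every integer $k\ge1$,
\begin{equation}\label{eq:load}
|\{u:k_u\ge k\}|\,g(k)\le16\Gamma,
\qquad \sum_ug(k_u)\le32(\Lambda+1)\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
We use the locally greedy argument of \cite{FNW}. The deliveries of BS $n$ in a
pair policy can be grouped into at most
$C_n+R_n/a_n\le3C_n\le9\lfloor C_n/2\rfloor$ moves. By submodularity, adding
one of them to the final greedy solution gains no more than any greedy move of
that BS did. The pair policy is thus worth at most $\Gamma+9\Gamma$.

Now fill each position independently with a uniform member of a family that
attains $g(k)$. A user with $k_u\ge k$ expects at least $(1-e^{-1})g(k)$, which
gives the first bound in \eqref{eq:load}. For the second, apply the first with
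$k=1,2,4,\dots$ and use $g(2k)\le2g(k)$.
\end{proof}

\begin{remark}
For the uncapped formula, $G$ is submodular \cite[Lemma~1]{BG}. The same proof,
with $C_n$ single-view moves at every BS, then gives the ratio $\frac14$, so
the cap is what removes the constant guarantee. We do not use the general
knapsack guarantee in \cite[Theorem~1]{BG}, which fails as stated. Take two
unit budgets and additive values. Let $k$ items have value $1$ and costs
$(1/k,1/k)$, and let two items have value $2$ and costs $(1,\epsilon)$ and
$(\epsilon,1)$, where $0<\epsilon<1/k$. For any weights, both greedy rules of
\cite{BG} first take an item of value $2$, after which nothing fits. The
optimum is at least $k$.
\end{remark}

\subsection{Random placement for weak base stations}

Fix an optimal policy, and one supplying BS for each view that a user receives.
Split the consecutive pairs of all users into three groups, so that
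$\OPT=O_0+O_1+O_2$. The term $O_0$ collects the pairs that contain view $1$ or
$V$. Of the others, $O_1$ collects those with an endpoint supplied by a strong
BS, and $O_2$ collects the rest.

Let $y^*$ maximize $G(\{y\})$. Each user with $Y_u\ne\emptyset$ contributes at
most $2G(\{y^*\})$ to $O_0$. Storing $y^*$ everywhere and delivering it to as
many users as possible, by a maximum flow, shows that
\begin{equation}\label{eq:O0}
O_0\le2\ALG .
\end{equation}

We schedule the weak BSs before filling them. For a cap $m$ and a set $S$ of
users, let $F_m(S)$ be the largest number of deliveries from weak BSs to $S$ in
which each user is served by at most $m$ BSs, once by each. This is a maximum
flow into a set of sinks, so $F_m$ is monotone and submodular \cite{Meg}. Order
the users greedily by their marginal values for $F_m$. Augmenting paths give a
schedule in which each user is served by exactly as many BSs as its marginal
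value. If some $q$ users have $F_m\ge Z$ and the current prefix has value $F$,
then submodularity gives
\begin{equation}\label{eq:marg}
\text{next marginal value}\ \ge\ (Z-F)/q .
\end{equation}
Below, $t_u$ is the number of views that weak BSs supply to $u$ in the optimal
policy.

\begin{proof}[Proof of Theorem~\ref{th:alg}(a)]
A user with $k$ views from strong BSs contributes at most $g(2k)\le2g(k)$ to
$O_1$. Hence $O_1=O(\Lambda\Gamma)$ by \eqref{eq:load}.

For each power of two $m\in[2,V]$, let $q_m=|\{u:t_u\ge m\}|$. Then
$O_2\le\sum_m2q_mg(m)$. By \eqref{eq:marg} with $Z=mq_m$, the schedule with cap
$m$ gives more than $m/2$ BSs to each of its first $\lceil q_m/2\rceil$ users.
Let each weak BS independently store a random endpoint of a uniform member of a
family that attains $g(m)$. The BSs of such a user contain two disjoint groups
of size at least $m/4$. So the user obtains both endpoints of a given member
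with probability at least $(1-e^{-1/8})^2$. Thus $q_mg(m)=O(\ALG)$ and
$O_2=O(\Lambda)\ALG$. With \eqref{eq:O0}, this proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:alg}(b)]
Here $O_0=0$. Replacing every view $y$ in a strong cache by $(y,y+1)$, or every
such view by $(y-1,y)$, gives two pair policies. Lemma~\ref{lem:greedy} then
yields $O_1\le20\Gamma$. It remains to show that
$\ALG\ge(2\ln2-o(1))\,O_2/\ln V$.

Let $h=\Lambda^{1/3}$, $q=q_2$ and $Z=\sum_{u:t_u\ge2}t_u\ge O_2$. If
$Z\le hq$, the preceding policy with $m=2$ gains $\Omega(q)=\Omega(O_2/h)$,
which is more than we need. Otherwise use the schedule with cap $V-2$, and let
$k_u$ be the number of BSs that serve $u$. Applying \eqref{eq:marg} for
$\lceil q\ln h\rceil$ steps, or until the users run out, gives
\begin{equation}\label{eq:most}
\sum_u\max\{k_u-1,0\}\ge(1-1/h)Z-\lceil q\ln h\rceil=(1-o(1))Z .
\end{equation}

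Choose $m=2$ with probability $1/h$ and $m=V-2$ with probability $1/h$.
Otherwise choose $m\in\{2,\dots,V-2\}$ with probability proportional to $1/m$.
Let each weak BS independently store a uniform view among the first $m$ inner
views. A user served by $k\ge2$ BSs expects $(m-1)p_{k,m}$, where
\[
p_{k,m}=1-2(1-1/m)^k+(1-2/m)^k .
\]
We average over $m$ in three cases.
\begin{enumerate}
\item If $k\le h$, the choice $m=2$ contributes at least
$1/(2h)\ge k/(2h^2)$.
\item If $k\ge(V-2)/h$, split the BSs into two groups of size at least $k/3$.
This gives $p_{k,V-2}=\Omega(k^2/V^2)$, so the choice $m=V-2$ contributes
$\Omega(k/h^2)$.
\item Otherwise fix $A>1$. For $k/A\le m\le Ak$ we have
$p_{k,m}=(1-e^{-k/m})^2+o(1)$, uniformly as $V\to\infty$. These values of $m$
contribute a Riemann sum equal to
\[
\frac k{\ln V}\Big(\int_{1/A}^A\frac{(1-e^{-t})^2}{t^2}\,dt+o(1)\Big).
\]
By \eqref{eq:int}, the integral tends to $2\ln2$ as $A\to\infty$.
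\end{enumerate}
Since $h^2=o(\ln V)$, the user expects at least $(2\ln2-o(1))k/\ln V$ in all
cases, uniformly in $k$. Summing with \eqref{eq:most} proves (b).
\end{proof}

Part (c) is proved in Appendix~\ref{app:sqrt}. Its idea is that the greedy
algorithm does badly only if the same views occur in pairs of many different
weights. In that case a single distribution over the views serves many of these
weights at once.

\section{Conclusions and Future Work}

Unless $\mathrm P=\mathrm{NP}$, a constant guarantee for JCS cannot be extended
to all monotone distortion models, or even to the exponential model with
saturation. For one segment, and assuming
$\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best ratio over monotone models is
$\Theta(1/\log V)$. It becomes $(\log V)^{-1/2+o(1)}$ when every active BS can
store and send two views. We have not determined whether the factor
$\log\log V$ in Theorem~\ref{th:alg}(c) is necessary. Matching algorithms for
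several segments, and the case of disk-shaped coverage regions, also remain
open.

\appendices

\section{Proof of Lemma~\ref{lem:no}}\label{app:no}

Norms are $L^2$ norms unless marked otherwise. For $f:\Omega^Q\to[0,1]$, let
$f^q=\E[f\mid x_q]-\E f$. Then $f^{(1)}=\sum_qf^q$ is the degree-one part of
the orthogonal (Efron--Stein) decomposition of $f$. We use one standard fact
\cite[Section~2]{Mossel}. Suppose that
$\|\E[\phi(\xi)\mid\zeta]\|\le\sigma\|\phi\|$ for all $\phi$ of mean zero.
Then, for $Q$ independent copies of $(\xi,\zeta)$, conditional expectation
given the $\zeta$'s preserves the decomposition, and it multiplies the norm of
each component of degree $d$ by at most $\min\{1,\sigma\}^d$.

\subsection{Decoding}

For a set $S$ of views, let $f_{b,S}(x)$ indicate that the cache $(b,x)$ meets
$S$. Let $f_{a,S}(z)=\E_bf_{b,S}(z\circ\pi_{ab})$, which has mean $\mu_S$. Put
$\tau=\delta^{3/2}/|\Omega|$. Call $a$ \emph{exceptional} if
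$\|f_{a,S}^q\|^2>\tau$ for some $S$ and $q$, and in that case label $a$ by $q$.

Label each $b$ by a uniform member of the list of those $q'$ for which
$\|f_{b,S}^{q'}\|^2\ge\tau/2$ for some $S$, or arbitrarily if the list is
empty. The list has at most $2^{V+1}/\tau$ members. For exceptional $a$,
convexity gives $\E_b\|f_{b,S}^{\pi_{ab}^{-1}(q)}\|^2>\tau$. Hence
$\pi_{ab}^{-1}(q)$ is on the list of $b$ for at least a fraction $\tau/2$ of
the edges at $a$. The value of the game is therefore at least
$\tau^22^{-V-2}\Pr[a\text{ is exceptional}]$, and it suffices to take
$\eta\le\epsilon\tau^22^{-V-2}$.

Fix a non-exceptional $a$ and drop it from the notation. Put
$m=\mu_A+\mu_B+\delta$, and let $f=f_S$ with $S\in\{A,B,A\cup B\}$. We claim
that
\begin{equation}\label{eq:level}
\|f\|^2\le m,\qquad s:=\|f^{(1)}\|^2\le2m^{3/2}.
\end{equation}
The first bound holds because $\E f\le m$. The second is immediate if
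$s\le|\Omega|\tau=\delta^{3/2}$. Otherwise, the $f^q$ are independent and
$\|f^q\|_\infty^2\le|\Omega|\tau$, so
$\|f^{(1)}\|_4^4\le3s^2+|\Omega|\tau s\le4s^2$. H\"older's inequality now gives
$s=\langle f,f^{(1)}\rangle\le m^{3/4}\sqrt{2s}$, as claimed.

\subsection{Correlations within a column}

Let $\phi$ have mean zero and norm one, and put
$\rho=\E\,\phi(\xi_1)\phi(\xi_2)$. The blocks of a column are independent, so
\[
0\le k+k(k-1)\rho=\E\Big(\sum_j\phi(\xi_j)\Big)^2\le k\ell .
\]
Thus $|\rho|\le(\ell-1)/(k-1)\le\ell/k$. The operator
$\phi\mapsto\E[\phi(\xi_1)\mid\xi_2]$ is symmetric, so its norm on mean-zero
functions is at most $\ell/k$. With \eqref{eq:level} we get
\begin{equation}\label{eq:two}
\E f_A(z^1)f_B(z^2)\le m^2+2(\ell/k)m^{3/2}+(\ell/k)^2m .
\end{equation}

Next let $i=k-j+1$. By exchangeability, $\phi(\xi_j)$ and
$\frac1i\sum_{t\ge j}\phi(\xi_t)$ have the same conditional expectation given
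$\xi_1,\dots,\xi_{j-1}$. The average has second moment
$(1+(i-1)\rho)/i\le\ell/i$. So the standard fact applies with
$\sigma=\sqrt{\ell/i}$, and \eqref{eq:level} gives
\begin{equation}\label{eq:past}
\big\|\E[f(z^j)\mid z^1,\dots,z^{j-1}]-\mu_S\big\|
\le\sqrt{2\ell/i}\;m^{3/4}+(\ell/i)\,m^{1/2}.
\end{equation}

\subsection{The two ranges of $m$}

Given $a$ and $z^1,\dots,z^k$, the $k$ caches of the user are independent.
Suppose first that $m<k^{-3/2}$. Either one cache meets both sets, or two
caches meet one set each. By \eqref{eq:two}, the probability in \eqref{eq:no}
is at most $k\nu_{AB}+m(k^{1/2}+2\ell k^{1/4}+\ell^2)$, which suffices.

Suppose now that $m\ge k^{-3/2}$. The user misses $S$ with probability
$\E\prod_j(1-f(z^j))$. Replace the factors by $1-\mu_S$ one at a time, starting
from the last. By \eqref{eq:past}, the total change is at most
\[
2\sqrt{2\ell k}\;m^{3/4}+\ell(1+\ln k)\,m^{1/2}=O(\ell k^{7/8})\,m .
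\]
By inclusion--exclusion, and up to three such errors, the probability in
\eqref{eq:no} equals
\[
1-(1-\mu_A)^k-(1-\mu_B)^k+(1-\mu_A-\mu_B+\nu_{AB})^k
\le\big(1-(1-\mu_A)^k\big)\big(1-(1-\mu_B)^k\big)+k\nu_{AB}.
\]
Finally, $0\le e^{-k\mu}-(1-\mu)^k\le k\mu^2e^{-k\mu}\le\mu$ for
$\mu\in[0,1]$, so passing to exponentials costs at most $m$. \qed

\section{Proof of Theorem~\ref{th:alg}(c)}\label{app:sqrt}

All BSs are now strong, so the numbers $k_u^*=|Y_u|$ of the optimal policy form
a load vector. We may assume that $\Lambda\ge2$ and $\OPT>0$, which gives
$g(1)>0$ and $\Gamma>0$.

\subsection{Grading the optimal policy}

Let $\theta_i=2^{-i}g(1)$ for $0\le i\le\Lambda$. A pair of inner views has
\emph{grade} $i$ if $\theta_i\le w(P)<2\theta_i$. The ungraded consecutive
inner pairs of a user weigh at most $g(1)$ together. By \eqref{eq:load} with
$k=1$, they contribute at most $16\Gamma$ to $\OPT$.

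Let $\mathcal P_{u,i}$ be the set of consecutive pairs of $Y_u$ that have grade
$i$. Put $k_{u,i}=|\mathcal P_{u,i}|$ and $S_u=\sum_i\theta_ik_{u,i}$. For
every $k\ge1$,
\begin{equation}\label{eq:three}
\sum_{i:\,k_{u,i}\le k}\theta_ik_{u,i}\le3g(k).
\end{equation}
Indeed, the $k$ heaviest of the pairs counted here contribute at most $g(k)$.
The others have $\theta_i\le g(k)/k$, and there are at most $k$ of each grade.

Empty the set $\mathcal P_{u,i}$ whenever $g(k_{u,i})<S_u/6$, and update
$k_{u,i}$. By \eqref{eq:three}, applied with the largest count removed, this
removes at most half of $S_u$. With $W_i=\theta_i\sum_uk_{u,i}$ and
\eqref{eq:O0}, we now have
\begin{equation}\label{eq:prune}
\OPT\le4\sum_iW_i+18\ALG,\qquad
\sum_{i:\,k_{u,i}>0}\frac{\theta_ik_{u,i}}{g(k_{u,i})}\le6\quad\text{for all }u .
\end{equation}

Let $n_{y,i}$ count the occurrences of view $y$ as an endpoint in the sets
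$\mathcal P_{u,i}$, over all $u$. Let $i(y)$ maximize $\theta_in_{y,i}$. Turn
the optimal policy into a pair policy by replacing each stored view $y$ with
the shortest pair $(y,r)$ of weight at least $\theta_{i(y)}$, if there is one.
Whenever $y$ is the left endpoint of a pair in $\mathcal P_{u,i(y)}$, the span
of the new pair lies within the span of that pair. These new pairs are
therefore disjoint for each user. Lemma~\ref{lem:greedy}, and the same argument
for right endpoints, give $\sum_y\max_i\theta_in_{y,i}\le20\Gamma$. In
particular, there is a probability distribution $\varrho^*$ on the inner views
with
\begin{equation}\label{eq:rho}
\varrho^*_y\ge\frac{\theta_in_{y,i}}{96\Gamma}\qquad\text{for all }y,i .
\end{equation}

\subsection{A linear program}

Fix a set $I$ of grades and a load vector $(k_u)$. The variables of the program
are a distribution $\varrho$ on the inner views and numbers $z_{u,P}\ge0$ for
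the pairs with grade in $I$. It maximizes $\sum_{u,P}w(P)z_{u,P}$ subject to
\begin{equation}\label{eq:lp}
\sum_{P:\ y\text{ in the span of }P}z_{u,P}\le1,\qquad
\sum_{P:\ y\text{ an endpoint of }P}z_{u,P}\le k_u\varrho_y
\end{equation}
for all users $u$ and inner views $y$. For the loads $k_u^*$, take
$\varrho=\varrho^*$ and
\[
z_{u,\cdot}=\sum_{i\in I}\frac{\theta_ik_{u,i}}{96\Gamma}
\sum_{u':\,k_{u',i}\ge k_{u,i}}\mathbf 1_{\mathcal P_{u',i}} .
\]
If $k_{u,i}>0$, the inner sum has at most $16\Gamma/g(k_{u,i})$ terms by
\eqref{eq:load}, and each term indicates a disjoint family. So the first
constraint follows from \eqref{eq:prune}. The second follows from
\eqref{eq:rho} and $\sum_ik_{u,i}\le k_u^*$. The objective is at least
\begin{equation}\label{eq:lpval}
\sum_{i\in I}\frac{\theta_i^2}{96\Gamma}
\sum_{u,u':\,k_{u',i}\ge k_{u,i}}k_{u,i}k_{u',i}
\ \ge\ \frac1{192\Gamma}\sum_{i\in I}W_i^2 .
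\end{equation}

The algorithm does not know $(k_u^*)$ and uses a balanced load vector instead,
as in \cite{Meg}. Load vectors come from integral flows with capacity $R_n$ at
BS $n$ and capacity $C_n$ on each of its links. Raise a common user capacity
through $t=1,\dots,V$, and augment to a maximum flow each time. Augmentation
never lowers the load of a user. So the final vector $(k_u)$ maximizes
$\sum_u\min\{k_u,t\}$ for all $t$ simultaneously.

For fixed $\varrho^*$, the optimum of each user in \eqref{eq:lp} is one and the
same concave nondecreasing function of its load, and it vanishes at zero. On
$\{0,\dots,V\}$, such a function is a nonnegative combination of the functions
$\min\{\cdot,t\}$. Hence the optimum $\mathrm{LP}(I)$ for the balanced loads is
also at least \eqref{eq:lpval}. From now on, $(k_u)$ is the balanced vector.

\subsection{Discarding rarely served demands}

For $j\in\mathbb Z$, let $\lambda_j=g(\lceil2^j\rceil)/2^j$, which is
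nonincreasing in $j$. Define
\[
s_i=1+\big|\{j:\theta_i/24<\lambda_j<\Lambda^2\theta_i\}\big| .
\]
Since $g(1)\le g(\lceil2^j\rceil)\le Vg(1)$, only $O(\Lambda)$ integers $j$ are
ever counted. Each is counted for $O(\log\Lambda)$ grades. Therefore
\begin{equation}\label{eq:si}
s_i=O(\Lambda),\qquad\sum_is_i=O(\Lambda\log\Lambda).
\end{equation}

For each power of two $s<2\max_is_i$, the algorithm solves the program for
$I_s=\{i:s_i\le s\}$. Let $(\varrho,z)$ be the solution, and let $q_{u,\chi}$
be the sum of $z_{u,P}$ over the pairs that serve $\chi$. Then
$q_{u,\chi}\le1$ and $\mathrm{LP}(I_s)=\sum_{u,\chi}\omega_\chi q_{u,\chi}$. We
claim that
\begin{equation}\label{eq:freq}
\sum_{u:\,k_u\ge2}\ \sum_{\chi:\,q_{u,\chi}\ge2^{-s}}\omega_\chi q_{u,\chi}
\ \ge\ \tfrac12\mathrm{LP}(I_s)-O(\Gamma).
\end{equation}

By \eqref{eq:lp}, $\sum_Pz_{u,P}\le k_u/2$. So the users with $k_u=1$
contribute $O(\Gamma)$ by \eqref{eq:load}. Fix another user $u$ and a grade
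$i\in I_s$ whose pairs have total $z$-mass $m>0$. Choose $j$ with
$2^{j-1}<m\le2^j$, so that $\lceil2^j\rceil\le k_u$. There are two cases.

\begin{enumerate}
\item $\lambda_j\ge\Lambda^2\theta_i$. These pairs contribute at most
$2\theta_i2^j\le2g(k_u)/\Lambda^2$. By \eqref{eq:load}, the sum over all such
users and grades is $O(\Gamma)$.

\item $\lambda_j<\Lambda^2\theta_i$. Since $s_i\le s$, we have
$\lambda_{j+s}\le\theta_i/24<\lambda_0$, and so $j+s>0$. Draw $N=2^{j+s}$ pairs
of grade $i$ independently, with probabilities $z_{u,P}/m$. They have at most
$2N$ endpoints, so they serve weight at most $g(2N+1)\le3g(N)$. Let $q'_\chi$
be the part of $q_{u,\chi}$ that comes from grade $i$. If $q'_\chi<2^{-s}$, the
sample serves $\chi$ with probability at least
$1-\exp(-2^sq'_\chi)\ge2^{s-1}q'_\chi$. Hence
\[
\sum_{\chi:\,q'_\chi<2^{-s}}\omega_\chi q'_\chi
\le6\cdot2^{-s}g(N)=6\cdot2^j\lambda_{j+s}\le\tfrac12m\theta_i .
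\]
The grade contributes at least $m\theta_i$. So at least half of its
contribution comes from demands with $q_{u,\chi}\ge q'_\chi\ge2^{-s}$.
\end{enumerate}
This proves \eqref{eq:freq}.

\subsection{Rounding}

We correlate the caches through shared randomness, in the spirit of \cite{KT}.
Arrange the inner views in order on a circle of length one, giving view $y$ an
arc of length $\varrho_y$. Choose $h$ uniformly from $\{0,\dots,s\}$, and
choose a uniformly located window of length $2^{-h}$, common to all BSs. Fill
each cache position with the view at an independent uniform point of the
window. Deliver the positions according to the balanced flow.

Consider a term of \eqref{eq:freq}, with $\chi$ at viewpoint $v$ and
$q=q_{u,\chi}$. Let $l^*$ be a median of the left endpoints of the pairs that
serve $\chi$, weighted by $z_{u,P}$. Let $r^*$ be the largest right endpoint of
a serving pair with $l\le l^*$. By monotonicity, $\chi$ is served as soon as
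$u$ has a view in $[l^*,v)$ and a view in $[v,r^*]$. Each of these intervals
contains endpoints of $z$-mass at least $q/2$. By \eqref{eq:lp}, each has
$\varrho$-mass at least $q/(2k_u)$.

It thus suffices to hit each of two adjacent arcs of length $q/(2k_u)$. With
probability $1/(s+1)$, the window has length in $[q,2q)$. It then contains both
arcs with probability at least $q-q/k_u\ge q/2$. Given this, each of the user's
$k_u$ positions falls in a given arc with probability at least $1/(4k_u)$.
Splitting the positions into two groups of size at least $k_u/3$ shows that
both arcs are hit with probability at least $(1-e^{-1/12})^2$. So $\chi$ is
served with probability $\Omega(q/s)$, and \eqref{eq:freq} gives
$\mathrm{LP}(I_s)=O(s)\ALG$.

By \eqref{eq:lpval} and $\Gamma\le\ALG$, it follows that
$\sum_{i\in I_s}W_i^2=O(s)\ALG^2$. Let $N_s$ be the number of grades with
$s/2<s_i\le s$. There are $O(\log\Lambda)$ values of $s$. Two applications of
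the Cauchy--Schwarz inequality, together with \eqref{eq:si}, give
\[
\sum_iW_i\le O(\ALG)\sum_s\sqrt{sN_s}
\le O(\ALG)\sqrt{\log\Lambda\sum_is_i}
=O\big(\sqrt\Lambda\,\log\Lambda\big)\,\ALG .
\]
With \eqref{eq:prune}, this completes the proof. \qed

\end{document}
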